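\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bt}{{\bf t}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bff}{{\bf f}}
\newcommand{\bone}{{\bf 1}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf A Classification of Undirected Graphical Models with Regular Additive Errors, with Applications to Projection-based Conditional Independence Tests}
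\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to build a dependency graph without a Gaussian assumption is to regress each pair of nodes on the others and test the residuals for independence. The premise is that the errors of every regression are independent of its regressors. We find all joint distributions that satisfy this premise when the error densities are regular, meaning bounded, continuous and positive. The regression functions may be arbitrary Borel functions, and no derivatives or moments are assumed. If the premise is imposed on single nodes, each connected component with at least two nodes is Gaussian or lies in one of three explicit log-concave families, one of which is nonsmooth. If it is imposed on pairs, a non-Gaussian component with at least three nodes consists, up to location and scale, of differences of independent log-gamma or exponential variables along the edges of a tree. It follows, in the pairwise model, that a component is Gaussian unless one of its nodes is adjacent to all the others, and that the graph equals the support of the inverse covariance matrix whenever the variances are finite. Examples show that neither continuity nor positivity can be dropped from the classification.
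\end{abstract}

\section{Introduction}

Data sets with many variables are now routine, and a first question about them is which variables remain related once the others are accounted for. Formally, let $\bz=(z_1,\dots,z_d)$ be a random vector, and let $\bz_{-i}$ and $\bz_{-ij}$ denote $\bz$ with the indicated coordinates removed. The conditional dependency graph joins $i$ and $j$ unless $z_i\indep z_j\mid \bz_{-ij}$. For Gaussian data its edges are the nonzero off-diagonal entries of the precision matrix, and its estimation is well understood \citep{mb06,fht08}. For continuous data with no assumptions, a valid test of conditional independence has no power \citep{sp20}. A model between these extremes is therefore needed.

\citet{ffx20} proposed the model
\begin{equation}\label{eq:ffx}
{\bf x}=\bG_x(\bff)+\beps_x,\qquad {\bf y}=\bG_y(\bff)+\beps_y,\qquad (\beps_x,\beps_y)\indep\bff ,
\end{equation}
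under which ${\bf x}\indep{\bf y}\mid\bff$ is the same as $\beps_x\indep\beps_y$. They test the latter by applying distance covariance \citep{srb07} to residuals. Their theory covers sparse linear regressions, their numerical work also uses additive ones, and richer classes are left for the future. When $\bff$ is external, the regression functions and the error law in \eqref{eq:ffx} can be chosen freely. To build the conditional dependency graph, however, one takes $({\bf x},{\bf y},\bff)=(z_i,z_j,\bz_{-ij})$ for every pair, and all $d(d-1)/2$ models must hold for one joint distribution. Which distributions have this property? The answer determines how far the model reaches beyond Gaussian graphs.

We answer this question for arbitrary Borel regression functions and bounded, continuous, positive error densities. The answer comes in two steps.

In Step 1, we require only that each single node be a function of the others plus an independent error. Apart from isolated nodes, exactly four families of connected components are possible. Their errors are Gaussian, log-gamma, logit-beta and asymmetric Laplace. The main difficulty is that nothing may be differentiated. This is a real obstacle, since the Laplace family has nonsmooth densities and regression functions such as $\max(y,0)$. We use a maximum principle to show that an error density with a neighbor in the graph is either Laplace or infinitely differentiable.

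In Step 2, we show that the pairwise model implies the nodewise one, and we find the members of the four families that satisfy it. The non-Gaussian components with three or more nodes are indexed by trees. Their graphs are very special: a chain or cycle on four or more nodes, or a grid, can only be Gaussian.

Two remarks relate these results to earlier work.

First, consider conditionally specified distributions. Asking which bivariate laws have location-family conditionals goes back to \citet{narumi23}; see \citet{acs01} for a survey of the area. For linear regressions, normality is forced under mild conditions \citep{kr76}. \citet{vsw14} take this as a reason to fit additive regressions at each node. They do not assume independent errors, and they note that a compatible joint law need not exist. Our two smooth non-Gaussian families are logarithmic transforms of familiar models with gamma or second-kind beta conditionals \citep{besag74,acs01}. Their multi-affine form also appears in the classification of diagonal exponential families by \citet{barlev94}. The cumulant functions there satisfy the differential equations that our nodewise model yields when the negative log-density is smooth and strictly convex. Here smoothness and convexity have to be proved, and smoothness can fail.

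Second, consider causal discovery. For $d=2$, the nodewise model says that an additive noise model fits in both directions \citep{hoyer09}. \citet[Theorem 8]{zh09} listed the cases in which this happens, assuming three derivatives of the densities and regression functions and a nondegeneracy condition. They found the three smooth error laws above, and theirs is the closest result to our Theorem~\ref{thm:two}. \citet{pmjs14} carry such bivariate results over to directed graphs. The Laplace family is not on that list. A local form of the same functional equation arises in the theory of means. \citet{kiss22} solved it for continuously differentiable functions with nonvanishing inner derivatives, and \citet{kt26} relaxed those assumptions. Our proofs use none of these results.

To summarize, under the stated assumption on the error densities we classify the nodewise model and the pairwise model in every dimension. To our knowledge neither classification was known. We then show that in the pairwise model with finite variances, however nonlinear the regressions are, the graph is the support of the precision matrix. For fixed $d$, the classical partial correlation test is thus asymptotically exact and consistent for every edge.

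The paper proceeds as follows. Section~\ref{sec:methods} reviews the projection method and defines the families. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:disc} is a short discussion. The lemmas and proofs are in the appendix.

\section{Methods and Models}\label{sec:methods}

\subsection{A brief review of graph building via projection}

We begin with notation. For $S\subseteq\{1,\dots,m\}$, let $\bone_S\in\{0,1\}^m$ be its indicator vector and let $\bt^S=\prod_{i\in S}t_i$. We write $e^{\bz}=(e^{z_1},\dots,e^{z_m})$. A \emph{component} is a connected component of the conditional dependency graph, or the corresponding subvector. A density is \emph{regular} if it is bounded, continuous and everywhere positive. A function is \emph{additive} if it is a sum of functions of one coordinate each.

For each pair, \citet{ffx20} regress $z_i$ and $z_j$ on $\bz_{-ij}$ and draw an edge when the distance covariance of the residuals is significantly positive. For variables with finite means, distance covariance vanishes exactly under independence. At the population level, the method therefore omits an edge exactly when the two residuals are independent.

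\subsection{Three non-Gaussian families}\label{sec:families}

Let $\oplus$ denote either addition or the maximum of nonnegative numbers. For coefficients $c_S\ge0$, put
\[
P(\bt)=\bigoplus_{S\subseteq\{1,\dots,m\}}c_S\,\bt^S,\qquad \cS=\{S:c_S>0\}.
\]
We call $\cS$ the \emph{support}. For both meanings of $\oplus$, the function determines its coefficients:
\begin{equation}\label{eq:coef}
c_S=\lim_{R\to\infty}R^{-|S|}P(R\,\bone_S).
\end{equation}

\begin{definition}\label{def:types}(Gamma, beta and Laplace types)
A random vector in $\R^m$ is of one of the following types if, after each coordinate is multiplied by a nonzero constant, its density is proportional to
\begin{align*}
&e^{\bb^\top\bz}\exp\{-P(e^{\bz})\}, && \oplus=+,\ c_\emptyset=1 && \text{(gamma type)},\\
&e^{\bb^\top\bz}P(e^{\bz})^{-\gamma}, && \oplus=+,\ \gamma>0 && \text{(beta type)},\\
&e^{\bb^\top\bz}P(e^{\bz})^{-1}, && \oplus=\max && \text{(Laplace type)}.
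\end{align*}
\end{definition}

For $m=1$ these are the log-gamma, logit-beta and asymmetric Laplace laws, with arbitrary location and scale. In all dimensions the densities are positive and log-concave. Hence they and their marginals are regular, and all moments are finite. For a finite convex function $U$, the function $e^{-U}$ is integrable exactly when $U\to\infty$ along every ray. The gamma type therefore requires $\bb$ to be interior to the cone generated by $\{\bone_S:S\in\cS\}$. The other two types require $\bb/\gamma$ and $\bb$, respectively, to be interior to the convex hull of this set. In each case
\begin{equation}\label{eq:span}
\{\bone_S:S\in\cS\}\ \text{ affinely spans }\ \R^m .
\end{equation}

Write $P=P_i^0\oplus t_iP_i^1$, where $P_i^0$ and $P_i^1$ are free of $t_i$. Both are positive by \eqref{eq:span}. With $\bt=e^{\bz}$, set
\begin{equation}\label{eq:G}
G_i=-\log P_i^1\ \ \text{(gamma type)},\qquad G_i=\log(P_i^0/P_i^1)\ \ \text{(beta and Laplace types)}.
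\end{equation}
Given $\bz_{-i}$, the density of $z_i-G_i$ at $u$ is then proportional to $e^{b_iu}\exp(-e^u)$, $e^{b_iu}(1+e^u)^{-\gamma}$ or $e^{b_iu}/\max(1,e^u)$. None of these depends on $\bz_{-i}$.

\subsection{Building distributions from trees}\label{sec:trees}

Take a tree on $\{0,1,\dots,m\}$ with root $0$, and let $\pi(i)$ be the parent of $i$. Let $\an(k)$ be the set of non-root vertices on the path from $k$ to the root, including $k$. Let $\de(i)=\{k:i\in\an(k)\}$.

\begin{definition}\label{def:tree}(Tree vector)
A tree vector has coordinates
\[
z_i=\mu_i+\sigma_i(\xi_i-\xi_{\pi(i)}),\qquad \sigma_i\neq0,\quad i=1,\dots,m,
\]
where $\xi_0,\dots,\xi_m$ are independent and, for some constants $\beta_k>0$, one of the following holds.
\begin{enumerate}[label=(T\arabic*)]
\item $\xi_0=0$, and $e^{\xi_k}$ is gamma distributed with shape $\beta_k$ and scale $1$ for $k\ge1$.
\item $e^{\xi_k}$ is gamma distributed with shape $\beta_k$ and scale $1$ for $k\ge0$.
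\item $-\xi_k$ is exponential with rate $\beta_k$ for $k\ge0$, and $\sum_{k\ge0}\beta_k=1$.
\end{enumerate}
\end{definition}

Take $\mu_i=0$ and $\sigma_i=1$, and put $w_k=\xi_k-\xi_0=\sum_{i\in\an(k)}z_i$. After integrating out $\xi_0$, the density of $\bw$ is proportional to $\exp(\sum_{k\ge1}\beta_kw_k)$ times
\[
\exp\Big(-\sum_k e^{w_k}\Big),\qquad \Big(1+\sum_ke^{w_k}\Big)^{-(\beta_0+\dots+\beta_m)}\qquad\text{or}\qquad \frac{1}{\max(1,e^{w_1},\dots,e^{w_m})}.
\]
Thus (T1), (T2) and (T3) are of gamma, beta and Laplace type, with support
\begin{equation}\label{eq:treesupport}
\cS=\{\emptyset,\an(1),\dots,\an(m)\}.
\end{equation}
Conversely, any vector in Definition~\ref{def:types} with support \eqref{eq:treesupport} is a tree vector. Indeed, a translation of $\bw$ absorbs the coefficients, and integrability forces all the $\beta_k$ to be positive.

\section{Theoretical Results}\label{sec:theory}

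We first state the two versions of the model.

\begin{condition}\label{cond:node}(Nodewise model)
For every $i$, we have $z_i=G_i(\bz_{-i})+\epsilon_i$, where $G_i$ is Borel, $\epsilon_i\indep\bz_{-i}$, and $\epsilon_i$ has a regular density.
\end{condition}

\begin{condition}\label{cond:pair}(Pairwise model)
We have $d\ge3$ and, for every $i\ne j$, $(z_i,z_j)=\bG_{ij}(\bz_{-ij})+\beps_{ij}$, where $\bG_{ij}$ is Borel, $\beps_{ij}\indep\bz_{-ij}$, and $\beps_{ij}$ and each of its two coordinates have regular densities.
\end{condition}

\begin{remark}
Condition~\ref{cond:pair} is model \eqref{eq:ffx} for every pair of nodes. Regular densities include the Gaussian, Laplace, Cauchy and Student densities, their finite mixtures, and densities that are nowhere differentiable. The regression functions need not be sparse or continuous.
\end{remark}

\begin{theorem}\label{thm:two}
Suppose that $d=2$, Condition~\ref{cond:node} holds, and $z_1$ and $z_2$ are dependent. Then $\epsilon_1$ and $\epsilon_2$ are both Gaussian, both of gamma type, both of beta type with the same $\gamma$, or both of Laplace type.
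\end{theorem}

Theorem~\ref{thm:two} is the analytic core of the paper. It says in particular that, among bivariate additive noise models with regular errors and nonconstant Borel regressions, the direction is identifiable unless the error lies in one of these four families. Applied along each edge, it leads to the joint law.

\begin{theorem}\label{thm:node}
Condition~\ref{cond:node} holds if and only if $\bz$ splits into mutually independent subvectors, each of which is
\begin{enumerate}[label=(\roman*)]
\item a single variable with a regular density,
\item a nondegenerate Gaussian vector, or
\item a vector of gamma, beta or Laplace type.
\end{enumerate}
The subvectors can be taken to be the components of the graph.
\end{theorem}

The next theorem answers the question raised in the introduction.

\begin{theorem}\label{thm:pair}
Let $d\ge3$. Condition~\ref{cond:pair} holds if and only if $\bz$ splits into mutually independent subvectors, each of which is
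\begin{enumerate}[label=(\roman*)]
\item a single variable with a regular density,
\item a nondegenerate Gaussian vector,
\item a bivariate vector of gamma, beta or Laplace type, or
\item a tree vector.
\end{enumerate}
The subvectors can be taken to be the components of the graph. The graph of a tree vector is complete in cases (T2) and (T3). In case (T1) it joins two nodes exactly when one is an ancestor of the other.
\end{theorem}

The shape of the graph alone can therefore force normality.

\begin{corollary}\label{cor:shape}
\begin{enumerate}[label=(\roman*)]
\item Under Condition~\ref{cond:pair}, a non-Gaussian component has a node adjacent to all its other nodes, and it has no induced path or cycle on four nodes. In particular, if all degrees are at most $s$, every component with more than $s+1$ nodes is Gaussian.
\item Under Condition~\ref{cond:pair} with every $\bG_{ij}$ additive, each component with at least four nodes is Gaussian. With every $\bG_{ij}$ affine, each component with at least two nodes is Gaussian.
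\item Under Condition~\ref{cond:node} with every $G_i$ additive, each component is Gaussian or complete.
\end{enumerate}
\end{corollary}

Part (ii) concerns the two classes of regressions used by \citet{ffx20}. Its affine case is essentially classical. We next show that the non-Gaussian solutions keep the feature of Gaussian models that matters most for graph estimation.

\begin{theorem}\label{thm:precision}
Suppose that Condition~\ref{cond:pair} holds and that the isolated nodes have finite variances. Let $\bOmega$ be the inverse covariance matrix of $\bz$. For $i\neq j$, let $\eta_i$ and $\eta_j$ be the residuals of the population linear regressions, with intercept, of $z_i$ and $z_j$ on $\bz_{-ij}$. Then
\[
z_i\indep z_j\mid\bz_{-ij}\quad\Longleftrightarrow\quad\Omega_{ij}=0\quad\Longleftrightarrow\quad\eta_i\indep\eta_j .
\]
Moreover, fix the law of $\bz$ and $0<\alpha<1$, and let $\hat\rho_{ij}$ be the sample partial correlation from $n$ i.i.d.\ observations. As $n\to\infty$, the probability that $\sqrt n|\hat\rho_{ij}|>\Phi^{-1}(1-\alpha/2)$ tends to $\alpha$ if the edge is absent and to $1$ if it is present. Here $\Phi$ is the standard normal distribution function.
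\end{theorem}

Theorem~\ref{thm:precision} shows that linear projection targets the correct graph throughout the pairwise model, even when the true regressions are not linear. It also shows that Pearson correlation of the residuals already detects every edge. Our last result concerns the rate at which the whole distribution can be learned.

\begin{corollary}\label{cor:rate}
For each $d$ there are a constant $C_d$ and an estimator $\hat p_n$, based on $n$ i.i.d.\ observations, such that $\E\int|\hat p_n-p|\le C_d\,n^{-1/2}$ for every density $p$ that satisfies Condition~\ref{cond:node} and has no isolated node.
\end{corollary}

\section{Examples}\label{sec:examples}

Example~\ref{ex:relu} illustrates the nonsmooth family. Example~\ref{ex:any} separates the two conditions. Examples~\ref{ex:cont} and \ref{ex:pos} concern the assumptions on the errors.

\begin{example}\label{ex:relu}[Laplace errors]
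Let $(X,Y)$ have density proportional to $\exp\{b_1x+b_2y-\max(0,x,y)\}$, where $b_1,b_2>0$ and $b_1+b_2<1$. Then
\[
X=\max(Y,0)+\epsilon_1,\quad \epsilon_1\indep Y,\qquad Y=\max(X,0)+\epsilon_2,\quad \epsilon_2\indep X,
\]
with asymmetric Laplace errors.
\end{example}

For $b_1=b_2$, this expresses the time reversibility of the waiting time recursion in an M/M/1 queue. Symmetric Laplace errors also occur. Take $P=\max(1,et_1,et_2,t_1t_2)$ and $b_1=b_2=1/2$. Both regression functions are then the identity truncated to $[-1,1]$.

\begin{example}\label{ex:any}[An arbitrary graph]
For any edge set $E$, take the gamma type with $P=1+\sum_it_i+\sum_{\{i,j\}\in E}t_it_j$ and all $b_i>0$. It satisfies Condition~\ref{cond:node} with $G_i=-\log(1+\sum_{j:\{i,j\}\in E}e^{z_j})$, and its graph is $E$.
\end{example}

Thus every graph carries a non-Gaussian nodewise model. On the path $1-2-3$, the variables $z_1$ and $z_3$ are conditionally independent and have the same nonlinear regression on $z_2$, up to a constant. Their linear residuals are therefore positively correlated. So Theorem~\ref{thm:precision} fails under Condition~\ref{cond:node} alone.

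\begin{example}\label{ex:cont}[Discontinuous error densities]
Let $s(x)=1\{x\ge1\}$, and let $(X,Y)$ have density proportional to
\[
\exp\big[-|\lfloor x\rfloor-\tfrac12|-|\lfloor y\rfloor-\tfrac12|+2\{s(x)-\tfrac12\}\{s(y)-\tfrac12\}\big].
\]
The exponent is symmetric and equals $-|\lfloor x-s(y)\rfloor|-|\lfloor y\rfloor-\frac12|$. Hence $X-s(Y)\indep Y$ and $Y-s(X)\indep X$, with bounded positive error densities.
\end{example}

\begin{example}\label{ex:pos}[Error densities that vanish]
Let $(X,Y)$ have density proportional to $(xy-1)e^{-x-y}$ on $\{x>0,\ xy>1\}$. Then $X-1/Y\indep Y$ and $Y-1/X\indep X$. Both errors have the bounded continuous density $ue^{-u}1\{u>0\}$.
\end{example}

Neither of the last two laws appears in Theorem~\ref{thm:node}. Adjoining an independent Gaussian coordinate shows that Theorem~\ref{thm:pair} also needs both continuity and positivity.

\section{Discussion}\label{sec:disc}

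We have determined the distributions for which the projection model with regular errors holds at every node or at every pair. Outside the isolated nodes, both models are finite-dimensional, and the pairwise model allows no large connected graph of bounded degree unless the data are Gaussian.

These results do not restrict the use of \eqref{eq:ffx} with external factors or for a single pair. Nor do they say that distance covariance is unhelpful when the model fails. For instance, \citet{ffx20} report a gain over correlation for multivariate $t$ data, which are not log-concave and so satisfy neither condition. It would be interesting to know whether the classification is stable when the errors are only approximately independent of the regressors. We also leave open the cases of vector-valued nodes and of errors with restricted support.

\section*{Appendix}

We first study the setting of Theorem~\ref{thm:two}. Write $X=h(Y)+\epsilon_1$ and $Y=g(X)+\epsilon_2$, where $\epsilon_1\indep Y$ and $\epsilon_2\indep X$ have regular densities $e^{-\phi}$ and $e^{-\psi}$. The densities of $X$ and $Y$ are mixtures of translates of these, so they are regular. Call them $e^{-U_1}$ and $e^{-U_2}$. At a point $(x,y)$ we always write
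\[
u=x-h(y),\qquad v=y-g(x).
\]
Lemmas~\ref{lem:cont} and \ref{lem:leaf} do not require $X$ and $Y$ to be dependent.

\begin{lemma}\label{lem:cont}
The functions $g$ and $h$ have continuous versions. With these versions, for all $(x,y)$,
\begin{equation}\label{eq:main}
U(x,y):=\phi(x-h(y))+U_2(y)=\psi(y-g(x))+U_1(x).
\end{equation}
\end{lemma}

\begin{proof}
Both sides are the negative log-density of $(X,Y)$, so \eqref{eq:main} holds almost everywhere. Let $q_y(x)=\exp\{U_2(y)-U_1(x)-\psi(y-g(x))\}$. By dominated convergence, $y\mapsto q_y$ is continuous into $L_1(\R)$. For almost every $y$ we have $q_y=e^{-\phi(\cdot-h(y))}$. The map $\theta\mapsto e^{-\phi(\cdot-\theta)}$ into $L_1(\R)$ is continuous and injective, and it has no limit point as $|\theta|\to\infty$. It is therefore a homeomorphism onto a closed set. Hence every $q_y$ is a translate of $e^{-\phi}$, by an amount that is continuous in $y$. This gives the version of $h$, and $g$ is treated in the same way. Now \eqref{eq:main} holds everywhere by continuity.
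\end{proof}

Let $v_a(y)=y-g(a+h(y))$ be the value of $v$ along the curve $\{u=a\}$.

\begin{lemma}\label{lem:leaf}
(i) There is at most one $a$ for which $v_a$ is constant on $\R$.

(ii) Let $\sigma$ be a continuous map from an interval $I$ to a metric space. If some map $\tilde\sigma$ satisfies $\sigma(a)=\tilde\sigma(v_a(y))$ for all $a\in I$ and $y\in\R$, then $\sigma$ is constant.
\end{lemma}

\begin{proof}
(i) Suppose that $v_a\equiv c$ and $v_{a'}\equiv c'$ with $s=a'-a\neq0$, and put $t=c-c'$. The identity $g(a+h(y))=y-c$ shows that $h$ is injective and that $|h(y)|\to\infty$ as $|y|\to\infty$. So $h$ and $g$ are homeomorphisms of $\R$. Comparing the two identities gives $g(x+s)=g(x)+t$ and $h(y+t)=h(y)+s$. Translation by $(s,t)$ thus preserves $u$ and $v$, and \eqref{eq:main} gives $U_1(x+s)-U_1(x)=U_2(y+t)-U_2(y)$. This difference is constant, which contradicts the integrability of $e^{-U_1}$.

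(ii) For every $a\in I$ but at most one, the range of $v_a$ contains a rational number. So $\sigma(I)$ is a countable connected metric space, and hence a point.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:two}, assume that $X$ and $Y$ are dependent. Then $g$ and $h$ are nonconstant. Let $H$ and $\Theta$ be the interiors of $g(\R)$ and $h(\R)$. Let $K_\phi$ be the set of points having no neighborhood on which $\phi$ is affine, and define $K_\psi$ likewise. These closed sets are nonempty by integrability. We will use the following fact.
\begin{itemize}
\item[(F)] Let $s_n\to0$ with $s_n\ne0$, and let $O$ be an open interval. If on each compact subinterval of $O$ the function $\phi(\cdot+s_n)-\phi$ is constant for large $n$, then $\phi$ is affine on $O$.
\end{itemize}
Indeed, the distributional derivative of $\phi$ on $O$ is then a limit of constants.

\begin{lemma}\label{lem:mono}
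(i) The functions $g$ and $h$ are both nondecreasing or both nonincreasing.

(ii) If $a\in K_\phi$, then $g$ is strictly monotone on $a+\Theta$. If $c\in K_\psi$, then $h$ is strictly monotone on $c+H$.
\end{lemma}

\begin{proof}
Distinct translates of a density are not proportional. So \eqref{eq:main} gives
\begin{equation}\label{eq:level}
g(x)=g(x')\iff \phi(x'-\theta)-\phi(x-\theta)\text{ is constant in }\theta\in\Theta .
\end{equation}

(i) Suppose that $g$ is not monotone. There are $x_1<x_*<x_2$ with $g(x_*)$ strictly above both $g(x_1)$ and $g(x_2)$, or strictly below both. The two cases are alike, so assume the first. For $\max\{g(x_1),g(x_2)\}<c<g(x_*)$, let $l_c$ and $r_c$ be the nearest points to the left and right of $x_*$ at which $g=c$. Then $l_c$ is strictly increasing in $c$, while $r_c$ and $s_c=r_c-l_c$ are strictly decreasing. By \eqref{eq:level}, $\phi(\cdot+s_c)-\phi$ is constant on $l_c-\Theta$. Hence $\phi(\cdot+s_{c'})-\phi(\cdot+s_c)$ is constant on $(l_c-\Theta)\cap(l_{c'}-\Theta)$.

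All but countably many $c$ are continuity points of both $l$ and $r$. For such $c$, letting $c'\to c$ and using (F) shows that $\phi$ is affine on $r_c-\Theta$. Two of these uncountably many open intervals overlap, say for $c\ne c'$, and $\phi$ is affine on their union. Then \eqref{eq:level} gives $g(r_c)=g(r_{c'})$, a contradiction. So $g$ is monotone, and by symmetry so is $h$.

The function $\E(\arctan Y\mid X=x)$ is a strictly increasing function of $g(x)$. Hence the covariance of $\arctan X$ and $\arctan Y$ is positive if $g$ is nondecreasing and negative if $g$ is nonincreasing. The same holds for $h$, so the directions agree.

(ii) Suppose that $g$ is constant near some $x\in a+\Theta$. By \eqref{eq:level} and (F), $\phi$ is affine on $x-\Theta$. This is a neighborhood of $a$, so $a\notin K_\phi$. The claim for $h$ is symmetric.
\end{proof}

Replacing $X$ by $-X$ if necessary, we assume that $g$ and $h$ are nondecreasing. Call $(x,y)$ \emph{active} if $g$ is strictly increasing near $x$ and $h$ is strictly increasing near $y$. For $y_1<y_2$, equation \eqref{eq:main} gives the following identity in $x$:
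\begin{equation}\label{eq:diff}
\phi(x-h(y_1))-\phi(x-h(y_2))=\Psi(g(x))+\text{const},\qquad \Psi(s)=\psi(y_1-s)-\psi(y_2-s).
\end{equation}
At an active point, if $\psi$ is affine near $v$, then \eqref{eq:diff} and (F) show that $\phi$ is affine near $u$. By symmetry,
\begin{equation}\label{eq:K}
u\in K_\phi\iff v\in K_\psi\qquad\text{at every active point.}
\end{equation}

Call $a$ a \emph{valley} of $\phi$ if $\phi-\ell$ has a strict local minimum at $a$ for some affine $\ell$. Define a \emph{peak} in the same way with a strict local maximum. A continuous function with no peak in an open interval is convex there. To see this, suppose that $\phi$ exceeds one of its chords $\ell$. For small $\delta>0$, the function $\phi(u)-\ell(u)+\delta u^2$ then has its maximum over the span of the chord at an interior point, and that point is a peak. Likewise a function with no valley is concave. So the valleys and peaks of $\phi$ form a dense subset of $K_\phi$.

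The next lemma is the maximum principle that takes the place of differentiation.

\begin{lemma}\label{lem:max}
At an active point, it is impossible that $u$ is a valley of $\phi$ while $v$ is a peak of $\psi$, or that $u$ is a peak of $\phi$ while $v$ is a valley of $\psi$.
\end{lemma}

\begin{proof}
By symmetry it suffices to exclude the first case. Let the point be $(x_0,y_0)$, with values $u_0$ and $v_0$. For small $s\ge 0$ put
\[
y=y_0+s,\qquad \delta=h(y)-h(y_0),\qquad x=x_0+\delta,\qquad r(s)=g(x)-g(x_0).
\]
The function $r$ is continuous and strictly increasing, and $r(0)=0$. Evaluate $U(x,y_0)+U(x_0,y)-U(x_0,y_0)-U(x,y)$ by both sides of \eqref{eq:main}. For small $s>0$ this gives
\[
\psi(v_0-r(s))+\psi(v_0+s)-\psi(v_0)-\psi(v_0+s-r(s))=\phi(u_0+\delta)+\phi(u_0-\delta)-2\phi(u_0)>0 .
\]
Since $v_0$ is a peak, there is an affine $\ell$ such that $\chi(t)=\ell(t)-\psi(v_0+t)$ vanishes at $0$ and is positive at all other $t$ near $0$. The last display becomes
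\[
\chi(s-r(s))>\chi(s)+\chi(-r(s)).
\]
Fix a small $s_0>0$, and let $t_*$ maximize $\chi$ on $[-r(s_0),s_0]$. Then $t_*\ne0$, so $t_*$ equals $s$ or $-r(s)$ for some $s\in(0,s_0]$. The point $s-r(s)$ lies in the same interval and satisfies $\chi(s-r(s))>\chi(t_*)$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:seed}
Suppose that $K_\phi$ has at least two points. Then there is a point $(x,y)$ such that $\phi$ near $u$ and $\psi$ near $v$ are $C^\infty$ with nonvanishing second derivatives.
\end{lemma}

\begin{proof}
\emph{Step 1: a curve along which $v$ varies.}
Let $Y_0$ be a maximal open interval on which $h$ is strictly increasing. One exists by Lemma~\ref{lem:mono}. For $a\in K_\phi$, that lemma shows that every point of the arc $\Gamma_a=\{(a+h(y),y):y\in Y_0\}$ is active.

Suppose that $v$ has a constant value $c$ on $\Gamma_a$. Then $c\in K_\psi$ by \eqref{eq:K}, so $h$ is strictly increasing on $c+H$. Also $Y_0=c+g(a+h(Y_0))$, and this open set lies in $c+H$. By maximality, $Y_0=c+H$. Thus the monotone function $g$ maps the interval $a+h(Y_0)$ onto the open interval $H$, which gives
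\[
a+h(Y_0)=g^{-1}(H).
\]
If this happened for two values of $a$, then $h(Y_0)=\R$ and hence $Y_0=\R$, contrary to Lemma~\ref{lem:leaf}(i). So $v$ is nonconstant on $\Gamma_a$ for some $a\in K_\phi$. This property is open in $a$, so we may take $a$ to be a valley or a peak. The rest of the proof is unaffected by changing the signs of $\phi,\psi,U_1,U_2$, so assume that $a$ is a valley.

\emph{Step 2: convexity.}
Near an active point, the level curves of $u$ and $v$ through it are graphs of continuous strictly increasing functions. Call the point \emph{crossing} if the two curves do not agree in any neighborhood of it. On any open arc of a $u$-curve through a crossing point, $v$ is nonconstant. Conversely, suppose that $v$ is nonconstant on an open arc of a $u$-curve made of active points. Then $v$ takes an interval of values there. It is locally constant along the arc at noncrossing points, so only countably many of these values are taken at such points. The same statements hold with $u$ and $v$ interchanged.

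Let $J_0$ be the interior of $v(\Gamma_a)$. By Lemma~\ref{lem:max}, $\psi$ has no peak in $J_0$. By \eqref{eq:K}, $J_0\subseteq K_\psi$. Hence $\psi$ is strictly convex on $J_0$, and it is differentiable at all but countably many points there. Choose a crossing point on $\Gamma_a$ whose value $v=c$ lies in $J_0$ and is a point of differentiability of $\psi$. Then $c$ is a valley of $\psi$. Take a short arc $\Gamma'$ of the curve $\{v=c\}$ through this point, and let $I_0$ be the interior of $u(\Gamma')$. The same argument shows that $\phi$ is strictly convex on $I_0$. Choose a crossing point $M\in\Gamma'$ with $u\in I_0$.

\emph{Step 3: one derivative.}
Consider any active point $(x,y)$ with $u\in I_0$ and $v\in J_0$, and take $y_1<y_2$ close to $y$. By strict convexity, both $\Psi$ and the left side of \eqref{eq:diff} have finite positive right derivatives at the relevant points. So $g$ has a finite positive right derivative at $x$, and
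\begin{equation}\label{eq:onesided}
\phi'_+(x-h(y_1))-\phi'_+(x-h(y_2))=g'_+(x)\{\psi'_-(y_2-g(x))-\psi'_-(y_1-g(x))\}.
\end{equation}
Letting $y_1\uparrow y$ and $y_2\downarrow y$ shows that $\phi$ is differentiable at $u$ if and only if $\psi$ is differentiable at $v$. Applying this along $\Gamma'$ shows that $\phi$ is differentiable on $I_0$. Applying it near $M$ then shows that $\psi$ is differentiable near $c$. Differentiable convex functions are $C^1$.

Whenever $\phi$ and $\psi$ are $C^k$ near $u$ and $v$, with $k\ge1$, we can invert $\Psi$ in \eqref{eq:diff}. This shows that $g$ is $C^k$ near $x$ with $g'>0$, and the same holds for $h$ near $y$. In particular, all four functions are $C^1$ near $M$.

\emph{Step 4: all derivatives.}
The derivative of $v$ with respect to $y$ along a $u$-curve is $1-g'(x)h'(y)$. Since $M$ is crossing, this is nonzero at some nearby point. It is also the Jacobian of $(x,y)\mapsto(u,v)$. So this map sends a neighborhood of that point diffeomorphically onto a rectangle $I_1\times J_1\subseteq I_0\times J_0$.

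Suppose that the four functions are $C^k$ on this neighborhood. Choose $c_1\in J_1$ at which the monotone function $\psi'$ is differentiable. At a point with $v=c_1$, set one of $y_1,y_2$ equal to $y$ in \eqref{eq:onesided}, divide by $y_2-y_1$, and let the other tend to $y$. We find that $\phi''(u)$ exists and that
\[
\phi''(u)=\psi''(c_1)\,g'(x)/h'(y),\qquad u\in I_1 .
\]
Here $x$ and $y$ are $C^k$ functions of $u$, so $\phi$ is $C^{k+1}$ on $I_1$. Since $\phi$ is not affine there, $\psi''(c_1)\neq0$, and so $\phi''$ has no zero in $I_1$. By symmetry the same holds for $\psi$ on $J_1$. By Step 3, $g$ and $h$ are also $C^{k+1}$. Induction on $k$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:global}
Suppose that $K_\phi$ has at least two points. Then $\phi,\psi,g,h$ are $C^\infty$ on $\R$, the functions $\phi'',\psi'',g',h'$ are positive, and
\begin{equation}\label{eq:mixed}
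\phi''(u)h'(y)=\psi''(v)g'(x).
\end{equation}
Moreover, $\phi''=Q(\phi')$ and $\psi''=\tilde Q(\psi')$, where $Q$ and $\tilde Q$ are polynomials of degree at most two with the same quadratic coefficient.
\end{proposition}

\begin{proof}
Let $I$ and $J$ be the maximal open intervals, around the values of $u$ and $v$ in Lemma~\ref{lem:seed}, on which $\phi$ and $\psi$ are $C^\infty$ with nonvanishing second derivatives. Put $\cD=\{(x,y):u\in I,\ v\in J\}$. If $u\in I$, then $x\in I+\Theta$, and Lemma~\ref{lem:mono} shows that $g$ is strictly increasing near $x$. The same holds for $h$ if $v\in J$. So all points of $\cD$ are active. Inverting $\Psi$ in \eqref{eq:diff} shows that $g$ and $h$ are $C^\infty$ with positive derivatives at these points. Applying $\partial_x\partial_y$ to \eqref{eq:main} gives \eqref{eq:mixed} on $\cD$.

We claim that no point $(x_*,y_*)$ has $u_*\in I$ and $v_*\in\partial J$. Near such a point $v$ is strictly monotone in each variable. So $\cD$ contains points $(x_1,y_*)$ and $(x_*,y_1)$. Hence $h$ near $y_*$ and $g$ near $x_*$ are $C^\infty$ with positive derivatives. By \eqref{eq:main},
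\[
\psi(y-g(x_*))=\psi(y-g(x_1))+\phi(x_*-h(y))-\phi(x_1-h(y))+\text{const}.
\]
The right side is $C^\infty$ near $y_*$. So $\psi$ is $C^\infty$ near $v_*$, equation \eqref{eq:mixed} holds at $(x_*,y_*)$, and $\psi''(v_*)\neq0$. This contradicts the maximality of $J$, and the claim follows.

Thus $\cD$ is open and closed in the connected set $\{u\in I\}$. Together with the symmetric argument, this gives
\begin{equation}\label{eq:strip}
\cD=\{u\in I\}=\{v\in J\}.
\end{equation}
Every horizontal line and every vertical line therefore meets $\cD$. So $g$ and $h$ are $C^\infty$ on $\R$ with positive derivatives.

Next we use the classical curvature invariant of Liouville's equation. Take logarithms of absolute values in \eqref{eq:mixed}, apply $\partial_x\partial_y$, and divide by \eqref{eq:mixed}. This yields
\[
\frac{(\log|\phi''|)''(u)}{\phi''(u)}=\frac{(\log|\psi''|)''(v)}{\psi''(v)}\qquad\text{on }\cD .
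\]
By \eqref{eq:strip} and Lemma~\ref{lem:leaf}(ii), both sides equal a constant $\kappa$. One integration gives $\phi'''=(\kappa\phi'+c_1)\phi''$. A second gives $\phi''=Q(\phi')$ on $I$, where $Q(w)=\kappa w^2/2+c_1w+c_0$. Likewise $\psi''=\tilde Q(\psi')$ on $J$, with the same $\kappa$.

Suppose that $I$ has a finite endpoint $a$. The function $\phi'$ is monotone on $I$. If $|\phi'|\to\infty$ at $a$, then $(1/\phi')'=-Q(\phi')/\phi'^2$ is bounded near $a$. This gives $|\phi'(u)|\ge c/|u-a|$ for some $c>0$, contrary to the continuity of $\phi$. So $\phi'$ has a finite limit at $a$. That limit is not a root of $Q$, by uniqueness for the equation $w'=Q(w)$. Hence $\phi''$ has a finite nonzero limit at $a$. The same holds for $\psi''$ at any finite endpoint of $J$.

By \eqref{eq:strip}, $v$ takes values in $\partial J$ along the curve $\{u=a\}$, so it is constant there. Thus $g'(x)h'(y)=1$ on this curve. Passing to the limit in \eqref{eq:mixed} shows that $h'(y)/g'(x)$ is also constant on it. So $h$ is affine, and $g$ is affine with the reciprocal slope. Then $v$ is constant on every $u$-curve, contrary to Lemma~\ref{lem:leaf}(i). Therefore $I=\R$, and $J=\R$ by \eqref{eq:strip}. Finally, integrability rules out concavity of $\phi$ and $\psi$.
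\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If $K_\phi$ and $K_\psi$ are single points, both errors are of Laplace type. Otherwise Proposition~\ref{prop:global} applies, after interchanging $X$ and $Y$ if necessary. Then $w=\phi'$ is an increasing solution of $w'=Q(w)$ on all of $\R$.

If $\kappa\ne0$, an unbounded solution would blow up in finite time. So $w$ runs between two real roots of $Q$, and $\kappa<0$. Solving this logistic equation gives $\phi(u)=\gamma\log(1+ce^{au})$ plus an affine function, with $c>0$, $a\ne0$ and $\gamma=-2/\kappa$. The same holds for $\psi$. Both errors are of beta type with the same $\gamma$.

If $\kappa=0$, then $\phi''(u)=ce^{au}$ and $\psi''(v)=\tilde ce^{\tilde av}$, with $c,\tilde c>0$. Each error is Gaussian if its exponent is zero and of gamma type otherwise. Suppose that $a=0\ne\tilde a$. Then \eqref{eq:mixed} shows that $g'(x)e^{-\tilde ag(x)}$ is a nonzero constant. So the positive function $e^{-\tilde ag}$ is affine and nonconstant on $\R$, which is impossible. The case $\tilde a=0\neq a$ is symmetric.
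\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Sufficiency follows from \eqref{eq:G} and the usual Gaussian formulas. Assume Condition~\ref{cond:node}. For each $i$, the law of $\bz$ is equivalent to the product of Lebesgue measure in $z_i$ and the law of $\bz_{-i}$. Its null sets are therefore invariant under all translations. By Fubini's theorem it is equivalent to Lebesgue measure. Write its density as $e^{-U}$, and let $e^{-\phi_i}$ be the density of $\epsilon_i$. Then, almost everywhere,
\begin{equation}\label{eq:lines}
U(\bz)=\phi_i(z_i-G_i(\bz_{-i}))+(\text{a function of }\bz_{-i}).
\end{equation}

If $i$ and $j$ are not adjacent, then $G_i$ is almost everywhere free of $z_j$. Let $\mathcal C$ be a component. Changing its coordinates one at a time in \eqref{eq:lines} shows that $U(\bz_{\mathcal C},{\bf r})-U(\bz'_{\mathcal C},{\bf r})$ is almost everywhere free of the remaining coordinates ${\bf r}$. So the components are independent, and each satisfies Condition~\ref{cond:node}. We may now assume that the graph is connected and has $m\ge2$ nodes.

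For almost every value of $\bz_{-ij}$, the conditional law of $(z_i,z_j)$ satisfies Condition~\ref{cond:node} with error densities $e^{-\phi_i}$ and $e^{-\phi_j}$. If $i$ and $j$ are adjacent, it is not a product law for a set of values of positive measure, and Theorem~\ref{thm:two} applies. The four univariate families are disjoint, and a law of beta type determines $\gamma=-2/\kappa$. By connectedness, all errors lie in one family, with a common $\gamma$ in the beta case.

Rescale each coordinate so that its error has unit variance in the Gaussian case, and has the univariate form in Definition~\ref{def:types}, with exponent $b_i$, in the other cases. Put $\bt=e^{\bz}$, except that $\bt=\bz$ in the Gaussian case. In the Gaussian, gamma, beta and Laplace cases respectively, define $F(\bt)$ as
\[
U-\tfrac12\|\bz\|^2,\qquad U+\bb^\top\bz,\qquad \exp\{(U+\bb^\top\bz)/\gamma\},\qquad \exp(U+\bb^\top\bz).
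\]

In the first three cases, \eqref{eq:lines} shows that $F$ is almost everywhere affine in each $t_i$. Interpolate linearly between $t_i^0$ and $t_i^1$ in each coordinate in turn. The resulting identity holds for almost every $(\bt,\bt^0,\bt^1)$. Fixing a typical $(\bt^0,\bt^1)$ shows that $F$ is almost everywhere a multi-affine polynomial.

In the Gaussian case, integrability over almost every $(z_i,z_j)$-plane gives $|\partial_i\partial_jF|\le1$. A bounded polynomial is constant, so $U$ is quadratic. In the gamma case every $\partial_iF$ is nonnegative on the orthant, and in the beta case $F$ is. Formula \eqref{eq:coef} holds for multi-affine polynomials with coefficients of any sign. It shows that all coefficients of $F$ are nonnegative, except possibly the constant in the gamma case, which only affects the normalization.

In the Laplace case, $F$ has the form $\max(\alpha,\alpha't_i)$ in each $t_i$ almost everywhere. For $t_i^0<t_i<t_i^1$, such a function satisfies
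\[
F(t_i)=\max\{F(t_i^0),\,F(t_i^1)\,t_i/t_i^1\}.
\]
Using this in each coordinate shows that, for almost every box with corners $\bt^0<\bt^1$, the function $F$ agrees almost everywhere on the box with some $\max_Sc_S\bt^S$. Take such boxes increasing to the open orthant, all containing $(1,\dots,1)$ in their interiors. The continuous representatives have a common value at that point, and this value bounds all their coefficients. Passing to a convergent subsequence of the coefficients gives the representation on the whole orthant.
\end{proof}

To prove Theorem~\ref{thm:pair}, we need two more lemmas and a proposition.

\begin{lemma}\label{lem:pairnode}
Condition~\ref{cond:pair} implies Condition~\ref{cond:node}.
\end{lemma}

\begin{proof}
Fix distinct $i,j,k$. Let $q_u$ be the conditional density of the first coordinate of $\beps_{ij}$ given that the second equals $u$. Each $q_u$ is regular, and $u\mapsto q_u$ is $L_1$-continuous by Scheff\'e's lemma. Let $\sigma(u)$ be the class of $q_u$ modulo translation. The translates of a density form a closed set, so $\inf_\theta\|q-q'(\cdot-\theta)\|_{L_1}$ is a metric on these classes, and $\sigma$ is continuous. Define $\tilde\sigma$ in the same way from $\beps_{ik}$.

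Condition on a typical value of the coordinates other than $i,j,k$, and put $X=z_j$ and $Y=z_k$. The second coordinates of the two pairwise models place $(X,Y)$ in the setting of Lemma~\ref{lem:cont}. The conditional density of $z_i$ given all other coordinates has class $\sigma(x-h(y))$, and it also has class $\tilde\sigma(y-g(x))$. These agree almost everywhere, and hence everywhere by continuity. By Lemma~\ref{lem:leaf}(ii), $\sigma$ is constant. So $q_u=q_0(\cdot-\theta(u))$ for a continuous $\theta$. The conditional density of $z_i$ given $\bz_{-i}$ is therefore a translate of $q_0$ by a Borel function of $\bz_{-i}$.
\end{proof}

Now consider a vector of gamma, beta or Laplace type. For a pair $(i,j)$, write
\[
P=A\oplus Bt_i\oplus Ct_j\oplus Dt_it_j ,
\]
where $A,B,C,D$ are functions of the other coordinates. Call the pair \emph{full} if none of them is identically zero. This means that all four patterns of membership of $i$ and $j$ occur in $\cS$.

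In the gamma type, $i$ and $j$ are adjacent exactly when $D\not\equiv0$. In the other two types, they are nonadjacent exactly when $P$, as a function of $(t_i,t_j)$, is always a product $(\alpha_0\oplus\alpha_1t_i)(\alpha'_0\oplus\alpha'_1t_j)$. By \eqref{eq:span} these four coefficients must be positive. So in the beta and Laplace types,
\begin{equation}\label{eq:nonedge}
i\text{ and }j\text{ are nonadjacent}\iff (i,j)\text{ is full and }AD=BC .
\end{equation}

\begin{lemma}\label{lem:factor}
In the beta or Laplace type, suppose that $(1,2)$ is full and that $AD=\lambda BC$ for a constant $\lambda$. Fix all coordinates except $t_1,t_2,t_3$. After interchanging $1$ and $2$ if necessary, there is $\rho>0$ such that
\begin{equation}\label{eq:factor}
P=A(t_3)(1\oplus\rho t_2)\ \oplus\ t_1B(t_3)(1\oplus\lambda\rho t_2).
\end{equation}
\end{lemma}

\begin{proof}
Each of $A,B,C,D$ has the form $\alpha_0\oplus\alpha_1t_3$, and is determined up to a factor by the ratio $\alpha_0/\alpha_1\in[0,\infty]$. A product of two such functions determines the unordered pair of ratios. For addition this follows from the roots and the degree. For the maximum it follows from the kinks and the two extreme slopes of the logarithm, as a function of $\log t_3$. So $A$ is proportional to $C$ or to $B$, and the interchange swaps these cases. If $C=\rho A$, then $D=\lambda\rho B$.
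\end{proof}

\begin{proposition}\label{prop:nofull}
Under Condition~\ref{cond:pair}, a component of gamma, beta or Laplace type with $m\ge3$ nodes has no full pair.
\end{proposition}

\begin{proof}
The conditional densities of $(z_i,z_j)$ are translates of one another. Hence the corresponding functions $P$ of $(t_i,t_j)$ differ only by rescaling $t_i$ and $t_j$, together with an additive constant in the gamma type or a constant factor in the other types. For a full pair it follows, first almost everywhere and then by continuity, that
\begin{equation}\label{eq:invariant}
D=\lambda_{ij}BC\ \ \text{(gamma type)},\qquad AD=\lambda_{ij}BC\ \ \text{(beta and Laplace types)},
\end{equation}
with a constant $\lambda_{ij}>0$. Suppose that $(1,2)$ is full, and put $\lambda=\lambda_{12}$.

\emph{Gamma type.} Since $D=\lambda BC$ is multi-affine, $B$ and $C$ share no variable. If both were constant, nodes $1$ and $2$ would be disconnected from the rest. So after relabeling we may write $B=B_0+B_1t_3$ with $B_1\not\equiv0$ and $C$ free of $t_3$. Also write $A=A_0+A_1t_3$. For the pair $(2,3)$, the coefficients of $t_2$, $t_3$ and $t_2t_3$ are
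\[
C(1+\lambda B_0t_1),\qquad A_1+B_1t_1,\qquad \lambda B_1Ct_1 .
\]
This pair is full, so \eqref{eq:invariant} gives $\lambda B_1t_1=\lambda_{23}(1+\lambda B_0t_1)(A_1+B_1t_1)$. Comparing powers of $t_1$ yields $A_1\equiv B_0\equiv0$. Then every $S\in\cS$ contains both or neither of $1$ and $3$, contrary to \eqref{eq:span}.

\emph{Beta and Laplace types.} Take any third node, labeled $3$, and apply Lemma~\ref{lem:factor}. Write $A=A_0\oplus A_1t_3$ and $B=B_0\oplus B_1t_3$. By \eqref{eq:span}, at least three patterns of $(1,3)$ occur, so $A_0A_1>0$ or $B_0B_1>0$. By \eqref{eq:factor}, the pair $(2,3)$ is then full, and for all $t_1>0$,
\[
\lambda_{23}=\frac{(A_0\oplus t_1B_0)(A_1\oplus\lambda t_1B_1)}{(A_0\oplus\lambda t_1B_0)(A_1\oplus t_1B_1)} .
\]
Let $t_1\to0$ if $A_0A_1>0$, and let $t_1\to\infty$ otherwise. In both cases $\lambda_{23}=1$, so $2$ and $3$ are nonadjacent by \eqref{eq:nonedge}.

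We have shown that the nodes of a full pair have no common neighbor. By \eqref{eq:nonedge}, nonadjacent nodes have no common neighbor, so the connected graph is complete. Since $m\ge3$, every pair then has a common neighbor, and no pair is full.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Assume Condition~\ref{cond:pair}. By Lemma~\ref{lem:pairnode} and Theorem~\ref{thm:node}, it remains to consider a component of gamma, beta or Laplace type with $m\ge3$ nodes. In the last two types, changing the sign of $z_i$ preserves the type and replaces each $S\in\cS$ by $S\triangle\{i\}$. So in all cases we may assume that $\emptyset\in\cS$.

We now use the standard passage from compatible splits to trees \citep{buneman71}. Let $E_i=\{S\in\cS:i\in S\}$. By Proposition~\ref{prop:nofull}, any two of these sets are nested or disjoint. By \eqref{eq:span}, they are distinct and nonempty. Let $\pi(i)$ index the smallest $E_j$ that strictly contains $E_i$, with $\pi(i)=0$ if there is none. This defines a rooted tree with $\an(i)=\{j:E_j\supseteq E_i\}$. For a nonempty $S\in\cS$, the sets $E_j$ with $j\in S$ all contain $S$, so they form a chain. If $E_i$ is the smallest, then $S=\an(i)$. Thus $\cS\subseteq\{\emptyset,\an(1),\dots,\an(m)\}$, and \eqref{eq:span} forces equality. By Section~\ref{sec:trees}, the component is a tree vector.

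Conversely, suppose that $\bz$ splits as stated. A pair from two different subvectors is conditionally independent, so its model follows from Theorem~\ref{thm:node}. The claim is immediate for a pair inside a Gaussian subvector and for a pair that forms a whole subvector. In a tree vector, exactly three of $A,B,C,D$ are nonzero for each pair, and $A$ is one of them. Rescaling $t_i$ and $t_j$ makes the other two equal to $1$ in the gamma type, and equal to $A$ in the other types. So the conditional densities of the pair are translates of one positive log-concave density. That density and its marginals are regular.

Finally, $D\not\equiv0$ exactly when one of $i$ and $j$ is an ancestor of the other. This gives the graph for (T1). For (T2) and (T3) no pair is full, so the graph is complete by \eqref{eq:nonedge}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
(i) Only a component of the form (T1) can be non-Gaussian and incomplete. Since it is connected, the root has a single child, and this child is adjacent to all other nodes. If $i$ is an ancestor of $j$, then every other neighbor of $j$ is a neighbor of $i$. This is impossible for the middle edge of an induced path on four nodes, and for any edge of an induced four-cycle.

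(ii) Consider a component that is a tree vector with $m\ge3$, and take $\mu_i=0$ and $\sigma_i=1$. We may assume that the root has a single child, labeled $1$. For (T1) this was just noted. For (T2) and (T3) we can move the root to a leaf, which only changes signs. Let $m$ label a leaf. Then $P=1\oplus Bt_1\oplus Dt_1t_m$, where $B$ has $m-1$ monomials, has constant term $1$, and involves each of $t_2,\dots,t_{m-1}$. The first coordinate of $\bG_{1m}$ equals $-\log B$ plus a constant, almost everywhere. This function is not affine. If it is additive, then $B$ is a product of $m-2$ factors $1\oplus\alpha_kt_k$ with $\alpha_k>0$. Counting monomials gives $2^{m-2}=m-1$, so $m=3$.

It remains to treat a component $\{i,j\}$ when all regressions are affine. Pairing each of $i$ and $j$ with a third node shows that $G_i$ and $G_j$ are affine, with slopes $a,a'\ne0$. Up to constants, $z_i=az_j+\epsilon_i$ and $\epsilon_j=(1-aa')z_j-a'\epsilon_i$ are independent linear forms in the independent variables $z_j$ and $\epsilon_i$. By the Darmois--Skitovich theorem \citep{klr73}, a variable with a nonzero coefficient in both of two such forms is Gaussian. So $\epsilon_i$ is Gaussian, and so is the component by Theorem~\ref{thm:node}.

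(iii) An incomplete component has nonadjacent nodes $1$ and $2$ with a common neighbor $3$. In the gamma type, \eqref{eq:G} gives $G_3=-\log(\alpha_0+\alpha_1t_1+\alpha_2t_2)$ with $\alpha_1,\alpha_2>0$, once the other coordinates are fixed. This is not additive. In the other two types, \eqref{eq:nonedge} and Lemma~\ref{lem:factor} give $P=(1\oplus\rho t_2)\{A(t_3)\oplus t_1B(t_3)\}$ for fixed values of the other coordinates. For these values, $G_3$ does not vary with $z_2$. By additivity it never does, so $2$ and $3$ are nonadjacent. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Center $\bz$. Components with at least two nodes have all moments, so $\bOmega$ exists and is block diagonal. Recall that $\Omega_{ij}=0$ exactly when $\eta_i$ and $\eta_j$ are uncorrelated. In that case they are multiples of $(\bOmega\bz)_i$ and $(\bOmega\bz)_j$.

For nodes in different components, all three statements hold. Within a Gaussian component their equivalence is classical. In a component with two nodes, the regression function is monotone and nonconstant by Lemma~\ref{lem:mono}. The covariance is then nonzero, and all three statements fail.

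For a tree vector, take $\sigma_i=1$, center the $\xi_k$, and let $\tau_k=1/\mathrm{Var}(\xi_k)$ for each nonconstant $\xi_k$. Write $\tau(S)=\sum_{k\in S}\tau_k$. We have $\bw={\bf W}\bz$, where $W_{ki}=1\{k\in\de(i)\}$. Hence $\bOmega={\bf W}^\top\mathrm{Cov}(\bw)^{-1}{\bf W}$.

In case (T1) this gives
\[
\Omega_{ij}=\tau(\de(i)\cap\de(j)),\qquad (\bOmega\bz)_i=\sum_{k\in\de(i)}\tau_k\xi_k .
\]
If $i$ and $j$ are adjacent, then $\Omega_{ij}>0$. Otherwise $\de(i)$ and $\de(j)$ are disjoint, so $\Omega_{ij}=0$ and $\eta_i\indep\eta_j$.

In cases (T2) and (T3), put $\tau_+=\tau_0+\dots+\tau_m$. The matrix $\mathrm{Cov}(\bw)^{-1}$ has entries $\tau_k1\{k=l\}-\tau_k\tau_l/\tau_+$, so
\[
\Omega_{ij}=\tau(\de(i)\cap\de(j))-\tau(\de(i))\,\tau(\de(j))/\tau_+ .
\]
This is negative if the two sets are disjoint. It is positive if they are nested, because $\tau_0>0$. So all three statements fail for every pair, and the equivalence is proved.

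For the test, let $\bff=(1,\bz_{-ij})$. The residual $\eta_i$ depends only on the component of $i$. Each coordinate of $\bff$ is either independent of $\eta_i$ or lies in that component, in which case all moments exist. So $\bff\eta_i$ has mean zero and finite variance, and so does $\bff\eta_j$. The least squares formula then shows that the sample covariance of the fitted residuals equals the sample mean of $\eta_i\eta_j$ plus $O_p(n^{-1})$. Their sample variances are consistent. If the edge is absent, then $\E\eta_i^2\eta_j^2=\E\eta_i^2\,\E\eta_j^2$, and $\sqrt n\hat\rho_{ij}$ is asymptotically standard normal. If it is present, $\hat\rho_{ij}$ has a nonzero limit in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Theorem~\ref{thm:node}, these densities form finitely many parametric families. Treat the normalizing constants as further parameters. The sets $\{\bz:p(\bz)>p'(\bz)\}$ are then defined by finitely many formulas built from arithmetic, order and the exponential function. The real field with exponentiation is o-minimal \citep{wilkie96}, and a family of sets defined by one formula in an o-minimal structure has finite Vapnik--Chervonenkis dimension \citep{laskowski92}. So these sets have a finite dimension $V_d$. The minimum distance estimator based on them has expected $L_1$ error at most a universal constant times $(V_d/n)^{1/2}$, uniformly over the class \citep[Chapters 3, 4 and 6]{dl01}.
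\end{proof}

\end{document}
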